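# Optimality of the Cross-Correlation Periodogram under Phase Misalignment and a Transition at a Quarter Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-correlation periodogram (CCP) suppresses noise of unknown level, but a phase shift of a quarter period between windows erases the signal. We ask whether this failure belongs to the estimator or to the problem. We observe one frequency bin over $M$ windows, in independent Gaussian noise of unknown variance. The signal has constant amplitude, and its phase moves arbitrarily by at most $\delta$ between adjacent windows. We find the order of the smallest detectable signal-to-noise ratio, over all tests and uniformly in $\delta$. For fixed $\delta$ it is $M^{-1/2}$ if $0<\delta<\pi/2$, it is $M^{-3/10}$ if $\delta=\pi/2$, and it is $M^{-1/4}$ if $\delta>\pi/2$. We obtain the sharp constant explicitly for $\delta=\pi/2$ and $\delta>2\pi/3$, and by a variational formula for $0<\delta<\pi/2$. The unmodified CCP is asymptotically optimal, including the constant, for $3\pi/8\le\delta<\pi/2$. It is not optimal for $0<\delta<\pi/3$.

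## 1. Introduction

In [1] Magsino analyzed the cross-correlation periodogram, a relative of a method of Nelson [2]. It averages the real parts of cross-products of Fourier transforms of adjacent windows. The noise left after $M$ windows is of order $M^{-1/2}$, and the noise level need not be known. However, a phase shift $\Delta$ between windows multiplies the signal by $\cos\Delta$, which vanishes at a quarter period. The remedy given in [1] applies when the shift is constant.

This raises two questions about shifts that vary from window to window and are only known to be at most $\delta$. Can some other method, perhaps nonlinear or using distant windows, keep the $M^{-1/2}$ floor when $\delta$ reaches a quarter period? And is correlating only adjacent windows ever the best thing to do?

The closest earlier work is Dergachev's loosely coherent search [3], which is related to the cross-correlation search of [4]. Dergachev introduced the same class of phase sequences and proposed quadratic statistics for it. He estimated that their gain scales as $\delta^{-1/2}$ for small $\delta$. His optimality argument concerns a different model, with band-limited signals and known noise level.

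The cost of an uncertain noise level is familiar in spectrum sensing [5] and satellite signal acquisition [6]. Fourth-order statistics are a standard tool for unknown noise levels [7, 8]. Carpentier and Verzelen [9] determined detection rates for sparse Gaussian means with unknown variance. Toward the dense end their rate corresponds to $M^{-1/4}$. Thus the orders for very small and for unrestricted $\delta$ are expected. To our knowledge, the transition between them has not been studied.

Our main contribution is to locate this transition and describe it. The model is a single bin containing a signal of constant amplitude and independent Gaussian noise of unknown level. Theorem 1 shows that no method keeps the $M^{-1/2}$ floor at $\delta=\pi/2$. A third exponent, $3/10$, governs an interval of width $M^{-1/5}$ around that point. Theorem 2 gives the exact constant at $\pi/2$. The optimal statistic there combines the CCP with a Fejér-weighted correlation of squared Fourier coefficients. Theorem 3 shows that for $3\pi/8\le\delta<\pi/2$, no test improves on the CCP even by a constant factor.

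We borrow three ideas. The second moment method for lower bounds is standard [10]. Identifying a likelihood ratio by matching its second moment is the idea behind small subgraph conditioning [11]. Squaring a signal with phase steps $\pm\pi/2$ to expose a spectral line is de Buda's device from minimum-shift keying [12].

Section 2 defines the model and the statistics. Section 3 states and proves the theorems. Section 4 compares the resulting floors, and Section 5 lists what remains open.

## 2. Setup and Preliminaries

### 2.1. Model and Notation

Fix a frequency bin other than the zero and Nyquist bins. As in [1, Section 2.3], its value in window $m$ is
$$Y_m=Az_m+\sigma N_m,\qquad m=0,\dots,M-1 .$$
The $N_m$ are independent circular complex Gaussians with $\mathbb E|N_m|^2=1$. Both $A\ge0$ and $\sigma>0$ are unknown. For a given $\delta\in[0,\pi]$, the unknown sequence $z$ is *admissible*, which means
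$$|z_m|=1,\qquad z_{m+1}=e^{i\Delta_m}z_m,\qquad |\Delta_m|\le\delta .$$
We measure the signal by $s=A^2/(A^2+\sigma^2)$. For weak signals this is asymptotic to the signal-to-noise ratio.

To compare arbitrary methods, we define the noise floor as a detection threshold. Fix $\alpha\in(0,1/2)$ and put $d=2\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ when $A=0$, for every $\sigma$. Its *floor* is the infimum of those $s_0\le1$ for which it has power at least $1-\alpha$ for all $s\ge s_0$, all $\sigma$ and all admissible $z$.

Let $F_M(\delta)$ be the infimum of the floors of all level $\alpha$ tests based on $Y_0,\dots,Y_{M-1}$. It is nondecreasing in $\delta$. Like the CCP, these tests use one bin. If other bins reveal $\sigma$, then Bartlett's estimator minus $\sigma^2$ has floor $O(M^{-1/2})$ for every $\delta$, and the question does not arise.

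The tests we construct are scale invariant, so we calculate with
$$Y_m=\sqrt s\,z_m+\sqrt{1-s}\,N_m. \tag{1}$$
The letters $c,C$ denote positive constants that may change from line to line.

### 2.2. Cross-Correlation Statistics

Bartlett's estimator is $B=\frac1M\sum_m|Y_m|^2$. Under (1) it has mean $1$ and variance at most $1/M$. For $j\in\{1,2\}$ and real weights $a=(a_1,\dots,a_K)$, define
$$P_{j,k}=\frac1M\sum_{m=0}^{M-1-k}\operatorname{Re}\big(Y_m^j\,\overline{Y_{m+k}^j}\big),\qquad Q_j(a)=\sum_{k=1}^Ka_kP_{j,k}.$$
Let $\rho_{j,k}$ be $P_{j,k}$ with $z$ in place of $Y$. Let $Q_j^0(a)$ be $Q_j(a)$ with $N$ in place of $Y$.

The CCP of [1] is $P_{1,1}$ plus one wrap-around term. That term is $O_P(1/M)$ and affects none of our limits. The *CCP test* rejects when the CCP divided by $B$ exceeds its $1-\alpha$ quantile under pure noise.

We also use the classical kurtosis statistic (cf. [8])
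$$U=2B^2-\frac1M\sum_m|Y_m|^4=2(B-1)^2-\frac1M\sum_m\big(|Y_m|^4-4|Y_m|^2+2\big). \tag{2}$$
Under (1) the summands on the right are i.i.d. with mean $-s^2$. Their variance is bounded and tends to $4$ as $s\to0$.

### 2.3. Why a Quarter Period Is Special

This subsection is motivation only. Independent steps $\pm\pi/2$ with fair signs make $z$ uncorrelated, so its covariance is that of noise. But then $z_m^2=(-1)^mz_0^2$ is a pure tone, which $Q_2$ detects easily.

To hide this tone, the phase must sometimes take a smaller step. If it does so a fraction $p$ of the time, the CCP sees a mean of about $sp\sqrt M$ standard deviations. The squared signal stays coherent for about $1/p$ windows, so $Q_2$ sees about $s^2\sqrt{M/p}$ standard deviations. Both are of order one when $p\asymp M^{-1/5}$ and $s\asymp M^{-3/10}$.

## 3. Statistical Analysis of the Noise Floor

### 3.1. Analysis for Arbitrary Misalignment

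**Theorem 1.** *Let $\epsilon=\max(|\delta-\pi/2|,\,M^{-1/5})$ and*
$$f_M(\delta)=\begin{cases}\dfrac1M+\dfrac1\epsilon\sqrt{\dfrac\delta M},&0\le\delta\le\pi/2,\\[2mm](\epsilon/M)^{1/4},&\pi/2<\delta\le\pi.\end{cases}$$
*There are $c,C,M_0$, depending only on $\alpha$, such that for all $M\ge M_0$ and all $\delta\in[0,\pi]$,*
$$c\,f_M(\delta)\le F_M(\delta)\le C f_M(\delta).$$

In particular, the factor $1/\cos\delta$ lost by the CCP near a quarter period is lost by every method, until $\delta$ is within $M^{-1/5}$ of $\pi/2$. We divide the proof into five lemmas. The first three give the upper bound.

**Lemma 1.** *Assume (1) and $K\le M/2$.*

*(a) We have $\mathbb EQ_j(a)=s^j\sum_ka_k\rho_{j,k}$, and*
$$\operatorname{Var}Q_j^0(a)=\frac{j^2}{2M}\sum_ka_k^2\Big(1-\frac kM\Big),\qquad \mathbb E\big|Q_j-\mathbb EQ_j-Q^0_j\big|^2\le\frac CM\big(s\|a\|_2^2+s^j\|a\|_1^2\big).$$

*(b) If $K=o(\sqrt M)$ and $a,a'\neq0$, then $Q_1^0(a)$ and $Q_2^0(a')$, divided by their standard deviations, converge jointly to independent standard normals.*

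*Proof.* Write $Y_m^j=s^{j/2}z_m^j+\xi_m$. The $\xi_m$ are independent and centered, with $\mathbb E|\xi_m|^2\le2$ and $\mathbb E|\xi_m-N_m^j|^2\le4s$. This gives the mean.

The part of $Q_j$ linear in $\xi$ is $\frac1M\operatorname{Re}\sum c_m\xi_m$ with $|c_m|\le2s^{j/2}\|a\|_1$. The terms $\operatorname{Re}(\xi_m\bar\xi_{m'}-N_m^j\bar N_{m'}^j)$ with $m<m'$ are uncorrelated and have second moment $O(s)$. This gives the inequality. By rotation invariance, the terms $\operatorname{Re}(N_m^j\bar N_{m'}^j)$ are uncorrelated for distinct triples $(j,m,m')$ and have variance $j^2/2$. This proves (a).

For (b), cut the windows into blocks of length $\lfloor\sqrt M\rfloor$ and discard terms not contained in a complete block. This removes a fraction $O(K/\sqrt M)$ of each variance. Any linear combination of the two remaining statistics is a sum of i.i.d. block terms. These are polynomials of degree at most four in Gaussian variables, and every such polynomial $X$ satisfies $\mathbb EX^4\le C(\mathbb EX^2)^2$ [13, Chapter 5]. Lyapunov's theorem therefore applies. ∎

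The next lemma says that a signal hidden from the CCP must have a coherent square.

**Lemma 2.** *Let $\bar p=\frac1M\sum_m|\cos\Delta_m|$. For $1\le k\le K\le M/2$,*
$$(-1)^k\rho_{2,k}\ge1-\frac kM-2k\bar p. \tag{3}$$
*Moreover, the weights $a_k^*=(-1)^k(1-k/K)$ satisfy*
$$\frac2K\sum_{k=1}^Ka_k^*\rho_{2,k}\ge\Big(1-\frac{2K\bar p}3\Big)_+-\frac1K-\frac KM. \tag{4}$$

*Proof.* Put $v_m=(-1)^mz_m^2$, so that $|v_{m+1}-v_m|=2|\cos\Delta_m|$. Since $|v_{m+k}-v_m|\le2$,
$$\operatorname{Re}(v_m\bar v_{m+k})=1-\tfrac12|v_{m+k}-v_m|^2\ge1-|v_{m+k}-v_m|\ge1-2\sum_{l=m}^{m+k-1}|\cos\Delta_l|.$$
Summing over $m$ gives (3).

Multiply (3) by $1-k/K$ and sum over $k$. We have $\sum(1-k/K)=(K-1)/2$ and $\sum k(1-k/K)\le K^2/6$, which gives (4) without the positive part. Finally, extend $v$ by zero. Then
$$1+2\sum_ka_k^*\rho_{2,k}=\frac1{MK}\sum_{m\in\mathbb Z}|v_m+\dots+v_{m+K-1}|^2\ge0,$$
so the left side of (4) is also at least $-1/K$. ∎

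**Lemma 3.** *For each $\eta>0$ there is $C_\eta$ with the following property. For all large $M$ and all $\delta$, some level $\eta$ test has power at least $1-\eta$ whenever $s\ge C_\eta f_M(\delta)$.*

*Proof.* Constants in this proof depend on $\eta$. By Lemma 1 and Chebyshev's inequality, the test $Q_j(a)/B^j>C\|a\|_2/\sqrt M$ has both error probabilities at most $\eta/2$ provided that
$$\mathbb EQ_j(a)\ge C'\big(\|a\|_2+s^{j/2}\|a\|_1\big)/\sqrt M .$$
We use two cases of this. The statistic $P_{1,1}$ succeeds when $s\rho_{1,1}\ge C/\sqrt M$. If all $|a_k|=1$ and $a_k\rho_{j,k}\ge1/4$, then $Q_j(a)$ succeeds when $s^j\ge C/\sqrt{MK}$.

If $\delta\le\pi/4$, use $Q_1$ with $a_k=1$ and $K=\lfloor\min(1/\delta,M/2)\rfloor$. Here $\rho_{1,k}\ge\frac12\cos1>\frac14$.

If $\pi/4<\delta\le\pi/2-M^{-1/5}$, use $P_{1,1}$. Here $\rho_{1,1}\ge\epsilon/\pi$.

If $\pi/2-M^{-1/5}<\delta\le\pi/2+1/20$, then $f_M\asymp(\epsilon/M)^{1/4}\ge1/(\epsilon\sqrt M)$. Use both $P_{1,1}$ and $Q_2$, with $a_k=(-1)^k$ and $K=\lfloor1/(20\epsilon)\rfloor$, and reject if either test rejects. When $\rho_{1,1}\ge\epsilon$, the first succeeds. Otherwise $\bar p\le\rho_{1,1}+2\epsilon\le3\epsilon$. Then (3) gives $a_k\rho_{2,k}\ge1/2$, and the second succeeds.

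If $\delta>\pi/2+1/20$, reject when $U/B^2>C/\sqrt M$. By (2), $U=s^2+O_P(M^{-1/2})$ uniformly in $s$ and $z$. ∎

For lower bounds we draw $z$ from a *prior* on admissible sequences. Let $\mathbb P_1$ be the resulting law of (1), let $\mathbb P_0$ be the law of $N$, and let $\Lambda=d\mathbb P_1/d\mathbb P_0$. Let $z'$ be an independent copy of $z$, and put
$$w_m=z_m\bar z'_m,\qquad \lambda=\frac{2s}{1-s^2}.$$

**Lemma 4.** *We have $\mathbb E_0\Lambda^2=\mathbb E\prod_m\Psi(w_m)$, where*
$$\Psi(w)=\frac1{1-s^2}\exp\Big(\frac{2s\operatorname{Re}w-2s^2}{1-s^2}\Big)\le e^{\lambda\operatorname{Re}w}.$$
*In particular, for $s\le1/2$,*
$$\mathbb E_0\Lambda^2=e^{-Ms^2+O(Ms^4)}\;\mathbb E\exp\Big(\lambda\sum_m\operatorname{Re}w_m\Big). \tag{5}$$
*If $\mathbb E_0\Lambda^2<1+(1-2\alpha)^2$, then $F_M(\delta)\ge s$.*

*Proof.* Let $p_z$ be the density of $\sqrt s z+\sqrt{1-s}N_0$, and let $p$ be that of $N_0$. Completing the square gives $\int p_zp_{z'}/p=\Psi(z\bar z')$. Fubini's theorem then gives the product formula. The bound on $\Psi$ follows from $-\log(1-s^2)\le s^2/(1-s^2)$, and (5) follows by Taylor expansion. By Cauchy–Schwarz, the rejection probabilities of a test under $\mathbb P_1$ and $\mathbb P_0$ differ by at most $(\mathbb E_0\Lambda^2-1)^{1/2}$. ∎

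By Jensen's inequality, observing more windows can only increase $\mathbb E_0\Lambda^2$. We may therefore round $M$ up to a multiple of a block length when bounding it.

**Lemma 5.** *Let $z_0$ be uniform on the circle, and let the $\Delta_m$ be i.i.d., symmetric and independent of $z_0$. Put $g_k=(\mathbb E\cos k\Delta_0)^2$ and $q=1-g_2$.*

*(a) If $g_1,g_3\le1/2$ and $0<s\le\min(q,c)$, then $\log\mathbb E_0\Lambda^2\le C(s+Mg_1s^2+Ms^4/q)$, with absolute constants $c,C$.*

*(b) For a fixed step law with $g_1=g_2=0$ and $g_3,g_4<1$, we have $\log\mathbb E_0\Lambda^2\le Ms^4/4+O(s+Ms^5)$ as $s\to0$.*

*Proof.* The sequence $w_m=e^{i\theta_m}$ is a stationary random walk on the circle. Its transition operator $\Pi$ multiplies $\cos k\theta$ by $g_k$. Suppose a function $h=1+O(s)$ satisfies $\Pi(\Psi h)\le e^\gamma h$. Conditioning one step at a time then gives $\mathbb E\prod\Psi(w_m)\le e^{M\gamma}\max h/\min h$. It remains to construct $h$.

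Taylor expansion gives $\Psi=1+s\psi_1+\dots+s^4\psi_4+O(s^5)$, where
$$\psi_1=2\cos\theta,\quad\psi_2=\cos2\theta,\quad\psi_3=\cos\theta+\tfrac13\cos3\theta,\quad\psi_4=\tfrac14+\tfrac43\cos2\theta+\tfrac1{12}\cos4\theta .$$
For those $k\ge1$ with $g_k<1$, let $G$ multiply $\cos k\theta$ by $g_k/(1-g_k)$. On the span of these modes, $\Pi(f+Gf)=Gf$.

For (a), put $b=g_1/(1-g_1)\le2g_1$ and $h=1+sh_1+s^2h_2+s^3h_3$, where
$$h_1=G\psi_1=2b\cos\theta,\quad h_2=G(\psi_2+\psi_1h_1-2b),\quad h_3=G(\psi_3+\psi_2h_1+\psi_1h_2).$$
The argument of $G$ in $h_2$ is $(1+2b)\cos2\theta$. The argument in $h_3$ contains only the modes $1$ and $3$. Hence $h_2,h_3=O(1/q)$ and $h=1+O(s)$. Comparing powers of $s$,
$$\Pi(\Psi h)=h+2bs^2+O(s^4/q),$$
which proves (a).

For (b), take $h=1+s^3h_3+s^4h_4$ with $h_3=G\psi_3$ and $h_4=G(\psi_4+\psi_1h_3-\frac14)$. Here $h_3$ is a multiple of $\cos3\theta$, so the argument in $h_4$ has mean zero. Then $\Pi(\Psi h)=h+s^4/4+O(s^5)$. ∎

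*Proof of Theorem 1.* The upper bound is Lemma 3. For the lower bound we apply Lemma 4 to three priors.

A constant $z$ gives $\mathbb E_0\Lambda^2\le e^{\lambda M}$, so $F_M\ge c/M$.

For $\delta>0$ let $R=\lceil\pi/\delta\rceil$. Choose $z_0,z_R,z_{2R},\dots$ independent and uniform, and interpolate at constant speed along shorter arcs. The sums of $\operatorname{Re}w_m$ over successive blocks of length $R$ are centered and 1-dependent, and each is bounded by its length. Separate the even and odd blocks by Cauchy–Schwarz and apply Hoeffding's lemma. This gives
$$\mathbb E\exp\Big(\lambda\sum_m\operatorname{Re}w_m\Big)\le e^{\lambda^2MR}. \tag{6}$$
Thus $F_M\ge c\sqrt{\delta/M}$. These two bounds settle $\delta\le\pi/2-1/10$.

Now let $|\delta-\pi/2|\le1/10$. Take i.i.d. steps that equal $0$ with probability $p$ and otherwise equal $\pm(\pi/2+\beta)$ with a fair sign. For $k=1,2,3$, the values of $\mathbb E\cos k\Delta_0$ are
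$$p-(1-p)\sin\beta,\qquad p-(1-p)\cos2\beta,\qquad p+(1-p)\sin3\beta .$$
When $p,|\beta|\le1/10$, it follows that $g_1,g_3\le1/2$ and $q\ge2p$.

- If $\delta\le\pi/2+M^{-1/5}$, take $\beta=-\epsilon$, $p=\epsilon$ and $s=c/(\epsilon\sqrt M)$. Then $g_1\le4\epsilon^2$.
- Otherwise take $\beta=\epsilon$, $p=\sin\epsilon/(1+\sin\epsilon)$ and $s=c(\epsilon/M)^{1/4}$. Then $g_1=0$.

In both cases the prior is admissible, $q\ge\epsilon$, and $s\le c(\epsilon/M)^{1/4}\le c\,\epsilon^{3/2}$. By Lemma 5(a), a small $c$ makes $\mathbb E_0\Lambda^2$ as close to $1$ as required. Monotonicity in $\delta$ covers $\delta>\pi/2+1/10$. ∎

### 3.2. Analysis at a Quarter Period

**Theorem 2.** *As $M\to\infty$,*
$$F_M(\pi/2)\sim\Big(\frac{32\,d^6}{3M^3}\Big)^{1/10}.$$

The constant can be found because (3) is nearly an equality at all relevant lags at once. This happens when $v$ is a random binary wave, whose correlation function is a triangle.

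One more lemma serves for all our sharp constants. Let $s_0=s_0(M)\asymp f_M(\delta)$. We say that a scale invariant statistic $T=T_M$ has *shift $u>0$ at $s_0$* if $T\Rightarrow N(0,1)$ under pure noise and, for every $x$ and $C$,
$$\liminf_M\ \inf_{z,\ s_0\le s\le Cs_0}\mathbb P(T>x)\ge\Phi(u-x).$$

**Lemma 6.** *Suppose $T$ has shift $u$ at $s_0$.*

*(a) If $u>d$, then $F_M(\delta)\le s_0$ for large $M$.*

*(b) If priors at $s=s_0$ satisfy $\limsup\mathbb E_0\Lambda^2\le H<\infty$, then the power of level $\alpha$ tests under $\mathbb P_1$ has limit superior at most $\Phi(u-d/2)+(H-e^{u^2})^{1/2}$. In particular, if $H=e^{u^2}$ and $u<d$, then $F_M(\delta)\ge s_0$ for large $M$.*

*Proof.* For (a), fix $x\in(d/2,\,u-d/2)$. Reject if $T>x$ or if the test of Lemma 3 rejects. For small $\eta$ this has level $\alpha$ eventually. The first test covers $s_0\le s\le C_\eta f_M$, and the second covers larger $s$.

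For (b), pass to a subsequence along which $(T,\Lambda)\Rightarrow(T_\infty,\Lambda_\infty)$ under $\mathbb P_0$. Put $\Gamma=e^{uT_\infty-u^2/2}$. Since $\Lambda$ is uniformly integrable,
$$\mathbb E[\Lambda_\infty;T_\infty>x]\ge\Phi(u-x)=\mathbb E[\Gamma;T_\infty>x].$$
Integrating against $ue^{ux-u^2/2}dx$ gives $\mathbb E\Lambda_\infty\Gamma\ge\mathbb E\Gamma^2=e^{u^2}$. By Fatou's lemma, $\mathbb E(\Lambda_\infty-\Gamma)^2\le H-e^{u^2}$.

For any $y>0$, a level $\alpha$ test has power at most $y\alpha+\mathbb E_0(\Lambda-y)_+$. The limit of this is at most $y\alpha+\mathbb E(\Gamma-y)_++(H-e^{u^2})^{1/2}$. For $y=e^{ud/2-u^2/2}$, the first two terms add up to $\Phi(u-d/2)$. ∎

*Proof of Theorem 2.* Fix $u>0$. Put $s_0=(32u^6/(3M^3))^{1/10}$ and $K=\lfloor(6/s_0^2)^{1/3}\rfloor\asymp M^{1/5}$. Then
$$Ms_0^4K\to4u^2,\qquad Ms_0^2/K^2\to2u^2/3 . \tag{7}$$
By Lemma 6, it suffices to find a statistic with shift $u$ at $s_0$ and a prior with $\limsup\mathbb E_0\Lambda^2\le e^{u^2}$.

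**The statistic.** With $a^*$ as in Lemma 2, let
$$T=\frac Mu\Big(\frac{s_0}K\,\frac{P_{1,1}}B+\frac{s_0^2}2\,\frac{Q_2(a^*)}{B^2}\Big). \tag{8}$$
First replace $B$ by $1$. For $0\le s\le Cs_0$ we have $s^2K\to0$, and $\|a^*\|_2^2\sim K/3$. By Lemma 1, $T-\mathbb ET$ is asymptotically normal, uniformly in $s$ and $z$. Its limiting variance is
$$\lim\frac M{u^2}\Big(\frac{s_0^2}{2K^2}+\frac{s_0^4K}6\Big)=1 .$$

Since $\delta=\pi/2$, we have $\rho_{1,1}=\bar p\ge0$. Write $s=ts_0$ with $1\le t\le C$, and put $y=2K\bar p/3$. By (4) and (7),
$$\mathbb ET\ge(u-o(1))\big(ty+t^2(1-y)_+\big)-o(1)\ge u-o(1).$$
Each of the two terms of $T$ is $O_P(K)$, so restoring $B$ changes $T$ by $O_P(K/\sqrt M)=o_P(1)$. Thus $T$ has shift $u$.

**The prior.** Now take $s=s_0$. Cut the windows into segments of length $n=\lfloor\sqrt M\rfloor$, rounding $M$ up to a multiple of $n$. Let $z_0$ be uniform. Make the following choices independently.

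- A step joining two segments is uniform on $[-\pi/2,\pi/2]$.
- Number the steps within each segment $0,\dots,n-2$, and give the segment a uniform residue modulo $K$. The steps among $1,\dots,n-3$ with this residue are *candidates*. Each candidate is a *stall*, meaning $\Delta=0$, with probability $1/2$.
- Every remaining step is $\pm\pi/2$ with a fair sign.

Let $J$ and $J'$ be the sets of stalls of $z$ and $z'$.

**Averaging over the signs.** Condition on $J$, $J'$, $w_0^2$ and the joining steps of both copies. This determines every $w_m^2$.

Call a step *rigid* if it joins two segments or lies in $J\cap J'$. No two rigid steps are adjacent, so they group the windows into clusters of size one or two. At each other step, $w_{m+1}/w_m$ is a known number times an independent fair sign. The sums of $\operatorname{Re}w_m$ over clusters therefore have known absolute values and independent fair signs.

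Since $w_{m+1}=w_m$ for $m\in J\cap J'$, the squares of these sums add up to at most
$$\sum_m(\operatorname{Re}w_m)^2+2\sum_{m\in J\cap J'}(\operatorname{Re}w_m)^2+\frac{2M}n .$$
Apply $\cosh x\le e^{x^2/2}$ and $(\operatorname{Re}w)^2=(1+\operatorname{Re}w^2)/2$ in (5). The factor $e^{-Ms^2}$ cancels. Because $Ms^4\to0$ and $Ms^2/n\to0$, we obtain
$$\mathbb E_0\Lambda^2\le(1+o(1))\,\mathbb E\exp\Big(s^2\sum_m\operatorname{Re}w_m^2+2s^2\sum_{m\in J\cap J'}(1+\operatorname{Re}w_m^2)\Big). \tag{9}$$

**Averaging over the segments.** Each joining step multiplies $w^2$ by an independent uniform phase. The segments thus contribute i.i.d. terms, and the expectation in (9) equals $(\mathbb Ee^{s^2X})^{M/n}$, where $s^2X$ is the contribution of the first segment.

In that segment, put $\chi_m=(-1)^{|J\cap[0,m)|}$ and define $\chi'_m$ similarly. Then $w_m^2=e^{i\Theta}\chi_m\chi_m'$, where $\Theta$ is uniform and independent of $J,J'$. Let $D$ be the number of common stalls in the segment. We have
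$$X=S\cos\Theta+X',\qquad S=\sum_{m<n}\chi_m\chi'_m,\qquad 0\le X'\le4D,\qquad\mathbb EX=2\,\mathbb ED\le\frac n{2K^2}.$$

The count $D$ vanishes unless the two residues agree, which has probability $1/K$. Also $D\le n/K+1$. Hence $\mathbb EX'^2=O(n^2/K^3)=o(nK)$.

Next, $\mathbb E\chi_m\chi_{m+k}$ is the probability that none of the $k$ intervening steps is a candidate. This is at most $(1-(k-2)/K)_+$. Therefore
$$\mathbb ES^2=\sum_{m,m'<n}(\mathbb E\chi_m\chi_{m'})^2\le n\Big(\frac{2K}3+O(1)\Big),\qquad\mathbb EX^2\le(1+o(1))\frac{nK}3 .$$

Finally, $s^2|X|\le5s^2n\to0$. Hence $\log\mathbb Ee^{s^2X}\le s^2\mathbb EX+\frac{1+o(1)}2s^4\mathbb EX^2$. By (7) and (9),
$$\log\mathbb E_0\Lambda^2\le\frac{Ms^2}{2K^2}+\frac{Ms^4K}6+o(1)\to u^2 .\qquad∎$$

### 3.3. Analysis below a Quarter Period

For a stationary admissible random sequence, put $r_k=\mathbb E\operatorname{Re}(z_0\bar z_k)$. Define
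$$V(\delta)=\min\sum_{k\ge1}r_k^2,$$
where the minimum is over all such sequences. It is attained, because their laws form a weakly compact set and the sum is lower semicontinuous. For $0<\delta<\pi/2$ we always have $r_1\ge\cos\delta$. Independent fair steps $\pm\delta$ give $r_k=\cos^k\delta$. Hence $\cos^2\delta\le V(\delta)\le\cot^2\delta$.

**Theorem 3.** *Fix $0<\delta<\pi/2$ and let $M\to\infty$.*

*(a) $F_M(\delta)\sim d/\sqrt{2MV(\delta)}$.*

*(b) The floor of the CCP test is asymptotic to $d/(\sqrt{2M}\cos\delta)$.*

*(c) If $\delta\ge3\pi/8$, then $V(\delta)=\cos^2\delta$, so the CCP test is asymptotically optimal. If $\delta<\pi/3$, then $V(\delta)>\cos^2\delta$, so it is not.*

So the CCP is optimal on a range where its signal is strongly attenuated. The reason is that the phase can then erase every longer lag while holding the first lag at its minimum.

*Proof.* **(a)** Write $V=V(\delta)$. The vectors $(r_1,\dots,r_K)$ form a compact convex set. Let $a$ be its point of least norm, and put $V_K=\|a\|_2^2$. Then $\sum a_kr_k\ge V_K$ on the whole set. Taking a weak limit of minimizing laws shows that $V_K\uparrow V$.

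Extend an admissible sequence of length $M$ by repeating its last value, and average the point masses at its first $M$ shifts. Every weak limit of such measures is stationary and admissible. Thus $\liminf_M\min_z\sum a_k\rho_{1,k}\ge V_K$. By Lemma 1, the statistic $\sqrt{2M/V_K}\,Q_1(a)/B$ has shift $\kappa\sqrt{2V_K}$ at $\kappa/\sqrt M$. Lemma 6(a), with $K\to\infty$, gives the upper bound.

For the lower bound, take a minimizer for $V$. Conjugate it with probability $1/2$ and rotate it by a uniform phase. Then $\mathbb Ez_m\bar z_{m'}=r_{|m-m'|}$ and $\mathbb Ez_mz_{m'}=0$. Form a prior from independent pieces of this process of a fixed length $n$. Join consecutive pieces by $R=\lceil\pi/\delta\rceil$ extra windows that move at constant speed along the shorter arc.

The sums of $\operatorname{Re}w_m$ over periods of length $n+R$ are bounded, centered, stationary and 1-dependent. Such sequences obey the central limit theorem [14]. So $M^{-1/2}\sum\operatorname{Re}w_m\Rightarrow N(0,\tau_n^2)$, where $\tau_n^2$ is the limiting variance.

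Each piece contributes variance $\frac12\sum_{m,m'<n}r_{|m-m'|}^2\le n(\frac12+V)$. The extra windows contribute variance at most $3R^2$ per period. By the triangle inequality in $L^2$,
$$\tau_n\le(\tfrac12+V)^{1/2}+R\sqrt{3/n}.$$

Take $s=\kappa/\sqrt M$. The argument for (6), with $2\lambda$ and block length $n+R$, gives uniform integrability in (5). Hence $\mathbb E_0\Lambda^2\to\exp(\kappa^2(2\tau_n^2-1))$. For large $n$ and $K$, we may therefore apply Lemma 6(b) with $u=\kappa\sqrt{2V_K}$ and with $H-e^{u^2}$ arbitrarily small. If $\kappa\sqrt{2V}<d$, the power stays below $1-\alpha$. This proves the lower bound.

**(b)** By Lemma 1, the difference $\sqrt{2M}\,P_{1,1}/B-\sqrt{2M}\,s\rho_{1,1}$ is asymptotically standard normal, uniformly for $s\le C/\sqrt M$. Chebyshev's inequality covers larger $s$. Also $\rho_{1,1}\ge(1-1/M)\cos\delta$, with equality for $z_m=e^{im\delta}$. This gives the stated floor.

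**(c)** Suppose $\delta\ge3\pi/8$, so that $t=\cot\delta\le\sqrt2-1$. Let $\Delta_m=\delta\zeta_m$, where the pairs of signs $(\zeta_{2b},\zeta_{2b+1})$ are independent with
$$\mathbb P(\zeta_{2b}=x,\ \zeta_{2b+1}=y)=\tfrac14\big(1+(-1)^bt(x-y)+t^2xy\big),\qquad x,y\in\{\pm1\}.$$
These are probabilities because $1-2t-t^2\ge0$. Note that $e^{i\Delta_m}=(t+i\zeta_m)\sin\delta$.

Within a pair, the two means are opposite and the product has mean $t^2$. Thus
$$\mathbb E(t+i\zeta_{2b})(t+i\zeta_{2b+1})=0 .$$
Any three or more consecutive steps contain a whole pair, which is independent of the other steps. Hence $\mathbb Ez_m\bar z_{m+k}=0$ for all $k\ge3$, and also for $k=2$ when $m$ is even.

In the remaining case with $k=2$, the signs $\zeta_{2b+1}$ and $\zeta_{2b+2}$ are independent and have the same mean $\pm t$. So
$$\mathbb E(t+i\zeta_{2b+1})(t+i\zeta_{2b+2})=(t\pm it)^2=\pm2it^2,$$
which has real part zero.

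An independent uniform initial phase and a uniform time shift modulo $4$ make the sequence stationary. It has $r_1=\cos\delta$ and $r_k=0$ for all $k\ge2$. Thus $V=\cos^2\delta$.

Conversely, if $V=\cos^2\delta$, then a minimizer has exactly these correlations. For every $n$,
$$0\le\mathbb E\Big|\sum_{m<n}(-1)^mz_m\Big|^2=n-2(n-1)\cos\delta .$$
This forces $\cos\delta\le1/2$, that is, $\delta\ge\pi/3$. ∎

### 3.4. Analysis beyond a Third of a Period

Our last result shows that beyond $2\pi/3$, knowing a bound on the misalignment gives no asymptotic benefit.

**Theorem 4.** *For fixed $\delta\in(2\pi/3,\pi]$, we have $F_M(\delta)\sim\sqrt{2d}\,M^{-1/4}$ as $M\to\infty$.*

*Proof.* Put $s_0=\sqrt{2u}\,M^{-1/4}$. By (2) and Lyapunov's theorem, $\sqrt M\,U/(2B^2)$ has shift $u$ at $s_0$. Lemma 6(a) gives the upper bound.

For the lower bound, monotonicity lets us assume $\delta<3\pi/4$. Put $y=-\cos\delta>1/2$. Choose symmetric i.i.d. steps for which $\cos\Delta_0$ takes the values $-y$ and $1/(2y)$ and has mean zero. Then $\mathbb E\cos^2\Delta_0=1/2$, so $g_1=g_2=0$. Also $g_3,g_4<1$, since $|\cos3\delta|<1$ and $|\cos4\delta|<1$. Lemma 5(b) gives $\limsup\mathbb E_0\Lambda^2\le e^{u^2}$, and Lemma 6(b) completes the proof. ∎

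## 4. Comparison of Results

The table evaluates the leading terms of Theorems 2–4 for $\alpha=0.05$, where $d\approx3.29$. These are asymptotic formulas. No simulations were run, and convergence at $\pi/2$ may be slow.

| Misalignment | Optimal floor | Decrease per tenfold increase in $M$ | Optimal statistic for weak signals |
|---|---|---|---|
| $3\pi/8\le\delta<\pi/2$ | $2.33\,M^{-1/2}/\cos\delta$ | 5 dB | CCP |
| $\delta=\pi/2$ | $2.59\,M^{-3/10}$ | 3 dB | the combination (8) |
| $2\pi/3<\delta\le\pi$ | $2.57\,M^{-1/4}$ | 2.5 dB | the kurtosis statistic (2) |

The first row has the same slope as the decrease from $-8$ dB to $-13$ dB that [1] reports between 10 and 100 windows. At a quarter period, the CCP supplies one third of the null variance of (8). The squared coefficients supply the other two thirds.

## 5. Discussion and Future Work

When the noise level is unknown and the misalignment can vary, the quarter-period failure observed in [1] reflects a limit on every single-bin method. Just below that limit the CCP cannot be improved. At the limit, adding correlations of squared coefficients gives the best possible floor, which is of order $M^{-3/10}$.

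Three constants remain undetermined. Theorem 3 places the smallest $\delta$ for which the CCP is optimal between $\pi/3$ and $3\pi/8$, but does not identify it. We have no closed form for $V(\delta)$ when $\delta<3\pi/8$. For $\pi/2<\delta\le2\pi/3$, and for general sequences $\delta\to\pi/2$, we have the order of the floor but not its constant.

The analysis also relies on a constant signal amplitude and on Gaussian noise that is independent between windows. It would be useful to know whether the exponent $3/10$ survives slow changes of amplitude or overlapping windows.
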